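\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\sA}{\mathscr A}
\newcommand{\uL}{\underline\Lambda}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hcon}{\stackrel{H}{\longrightarrow}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf Minimization of the Principal Eigenvalue with Anisotropic Phases:\\
a Maximum Principle up to the Boundary\\ and Non-Existence of Optimal Designs}
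\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We minimize the principal Dirichlet eigenvalue of a divergence form operator whose diffusibility matrix is assembled from given anisotropic phases. Lou and Yong proved a maximum principle for the $H$-relaxation of this problem. We extend it to the boundary of a $C^{1,1}$ domain and use it to decide when relaxation is needed. Without a volume constraint, for any compact set $K$ of phases and in any dimension, an unrelaxed optimal control exists if and only if $\xi\mapsto\min_{A\in K}\ip{A\xi,\xi}$ is convex. For finite $K$ this means that one phase lies below all the others. The criterion fails on Lipschitz domains. For two distinct phases on a convex $C^{1,1}$ domain, we prove non-existence for every prescribed volume fraction in $(0,1)$: in the plane whenever the difference of the phases is not definite, and in any dimension whenever it is singular.

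\medskip
\noindent{\bf Keywords:} principal eigenvalue, anisotropic phases, $H$-convergence, maximum principle, strong trace, non-existence.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 35J15, 35P05, 49J20, 49J45, 49K20.

\section{Introduction}

A body occupies a bounded Lipschitz domain $\Om\subset\R^n$, $n\ge2$, and its boundary is held at temperature zero. If $a(\cdot)$ is its diffusibility matrix, the temperature obeys $z_t=\dv(a\na z)$. The slowest rate at which the body can cool is the principal eigenvalue
$$\la_a=\min\Big\{\int_\Om\ip{a\na v,\na v}\,dx\Bigm| v\in W^{1,2}_0(\Om),\ \|v\|_2=1\Big\}.$$
We call the positive minimizer $y$ the {\it state} of $a$, and $p=a\na y$ the {\it flux} of $a$. Thus $-\dv p=\la_ay$. To keep the body warm, one arranges the available materials so that $\la_a$ is as small as possible.

Fix $0<\mu_0\le\mu_1$, and let $M$ be the set of symmetric matrices $A$ with $\mu_0I\le A\le\mu_1I$. For a non-empty compact set $K\subseteq M$ of {\it phases}, let $\sA(K)$ be the set of measurable maps $\Om\to K$. For two phases $A_0\ne A_1$ in $M$ and $0\le\alpha\le\beta\le1$, put $A(t)=(1-t)A_0+tA_1$ and
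$$\sA[\alpha,\beta]=\big\{A(\chi_E)\bigm|E\subseteq\Om\text{ measurable},\ \alpha|\Om|\le|E|\le\beta|\Om|\big\}.$$
We study two problems, which coincide when $K=\{A_0,A_1\}$ and $[\alpha,\beta]=[0,1]$.

\medskip
{\bf Problem ($\uL(K)$).} Minimize $\la_a$ over $a\in\sA(K)$.

\medskip
{\bf Problem ($\uL[\alpha,\beta]$).} Minimize $\la_a$ over $a\in\sA[\alpha,\beta]$.

\medskip
Replacing each control set by its closure under $H$-convergence gives the relaxed Problems ($\uL^H(K)$) and ($\uL^H[\alpha,\beta]$). They have the same infima as the original problems, and they always have optimal controls. Lou and Yong \cite[Theorem 4.5]{LY} proved the following maximum principle: {\it if $a$ is optimal for Problem $(\uL^H[\alpha,\beta])$, then}
\begin{equation}\label{LY}
\int_\Om\ip{b^{-1}p,p}\,dx\le\int_\Om\ip{a^{-1}p,p}\,dx,\qquad\forall b\in\sA[\alpha,\beta],
\end{equation}
{\it and for $[\alpha,\beta]=[0,1]$ the inequality holds pointwise a.e.\ in $\Om$.} Their paper does not decide whether the unrelaxed problem has a solution.

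We show that on a $C^{1,1}$ domain the maximum principle extends to $\pa\Om$, where it ties the local proportion of the phases to the normal vector (Theorems \ref{T1} and \ref{T3}). This has the following consequences.

\begin{itemize}
\item[(a)] Problem ($\uL(K)$) has a solution if and only if $\xi\mapsto\min_{A\in K}\ip{A\xi,\xi}$ is convex (Theorem \ref{T2}). In particular, if $A_1-A_0$ is indefinite, which is the standing assumption of \cite{LY} for $[\alpha,\beta]=[0,1]$, then Problem ($\uL[0,1]$) has no solution on any $C^{1,1}$ domain. It does have one on a suitable Lipschitz domain (Example \ref{Wulff}).
\item[(b)] If $A_1-A_0$ is indefinite, non-existence persists for an open interval of prescribed volume fractions (Theorem \ref{T4}).
\item[(c)] If $\Om$ is also convex, then Problem ($\uL[\alpha,\beta]$) has no solution for any $0<\alpha\le\beta<1$, provided that $A_1-A_0$ is singular, or that $n=2$ and $A_1-A_0$ is indefinite (Theorem \ref{T5}).
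\end{itemize}

The closest earlier results concern two isotropic phases under a volume constraint. That problem was relaxed by Cox and Lipton \cite{CL}, following Murat and Tartar \cite{MT}. It has an unrelaxed solution on a ball \cite{ALT}. Casado-D\'{\i}az proved that the optimal flux is in $W^{1,2}$ \cite{CD15}, and that the ball is the only smooth simply connected domain with connected boundary on which a solution exists \cite{CD17}; see \cite{CD22} for the maximization problem. We take from him the idea of deriving non-existence from Sobolev regularity of the flux. For isotropic phases, however, optimal interfaces are level sets of the state, and this structure is lost for anisotropic ones. For anisotropic phases, Tartar \cite{T} showed that simple laminates suffice in single-state problems, and Grbac, Ivec and Vrdoljak \cite{GIV} found unrelaxed energy maximizers on balls when the phases may be freely rotated. To our knowledge, the boundary principle and the non-existence results in (a)--(c) are new.

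Section 2 contains the regularity and trace results on which everything else depends. Section 3 treats Problem ($\uL(K)$), Section 4 the volume constraint, and Section 5 convex domains. Section 6 lists the cases left open.

\section{The Flux and Its Boundary Behavior}

Recall that $a_j\hcon a$ if, for each right-hand side in $W^{-1,2}(\Om)$, the solutions of the Dirichlet problems satisfy $v_j\rightharpoonup v$ in $W_0^{1,2}$ and $a_j\na v_j\rightharpoonup a\na v$ in $L^2$. We use three standard facts \cite[Chapter 1]{Al}.
\begin{itemize}
\item[(H1)] $\sA(M)$ is compact and metrizable for $H$-convergence.
\item[(H2)] If $a_j\hcon a$ and $a_j^{-1}\to b$ weakly$^*$, then $a^{-1}\le b$ a.e.
\item[(H3)] If $a_j\hcon a$, then $\la_{a_j}\to\la_a$, and the states and fluxes converge weakly.
\end{itemize}
By (H3), an unrelaxed optimal control is also optimal for the relaxed problem. Every state is bounded, and is continuous and positive in $\Om$ \cite[Chapter 8]{GT}. We write $\xi\wedge\eta=(\xi_i\eta_k-\xi_k\eta_i)_{i,k}$. The letters $c,C$ denote positive constants.

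For a continuous function $\ell:K\to\R$, let
\begin{equation}\label{G}
G(\eta)=\tfrac12\max_{A\in K}\big(\ip{A^{-1}\eta,\eta}-\ell(A)\big),\qquad F=G^*,
\end{equation}
where $*$ is the Legendre transform. The function $G(\eta)-|\eta|^2/(2\mu_1)$ is convex and even. Hence $F$ is convex and even, $\na F$ is $\mu_1$-Lipschitz, and
\begin{equation}\label{Breg}
F(\xi')\ge F(\xi)+\na F(\xi)\cdot(\xi'-\xi)+\frac1{2\mu_1}|\na F(\xi')-\na F(\xi)|^2.
\end{equation}
Moreover,
\begin{equation}\label{sub}
\eta=\na F(\xi)\iff\xi\in\pa G(\eta)={\rm co}\{A^{-1}\eta\mid A\text{ attains the maximum in \eqref{G}}\}.
\end{equation}
In particular $\na F(\xi)=A\xi$ for some $A\in M$ depending on $\xi$. In general $F$ is not strictly convex, so we estimate the derivatives of the flux instead of those of the gradient. For the interior estimate see Carstensen and M\"uller \cite{CM}, and for the isotropic case see \cite{CD15}.

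In the rest of this section, $\Om$ is of class $C^{1,1}$ with outer normal $\nu$. Fix $\rho\in W^{2,\infty}(\R^n)$ such that $\Om=\{\rho>0\}$, $\rho$ is the signed distance near $\pa\Om$, and $|\rho|$ is bounded away from zero elsewhere.

\begin{proposition}\label{reg}
Let $y,g\in W_0^{1,2}(\Om)$, $p=\na F(\na y)$ and $-\dv p=g$. Then
$$\|p\|_{W^{1,2}(\Om)}\le C\big(1+\|g\|_{W^{1,2}(\Om)}\big),\qquad C=C(\Om,\mu_0,\mu_1).$$
\end{proposition}

\begin{proof}
Let $\rho_j$ be a mollification of $\rho$ with $\|\rho_j-\rho\|_{C^1}<1/j$, and let $\Om_j=\{\rho_j>1/j\}$. For large $j$, these sets are smooth, exhaust $\Om$, and have uniformly bounded curvatures and perimeters. Take $g_j\in C_c^\infty(\Om_j)$ with $g_j\to g$ in $W^{1,2}$. Let $F_j$ be the sum of $|\xi|^2/(2j)$ and an even mollification of $F$ at scale $1/j$. Then
\begin{gather*}
j^{-1}I\le\na^2F_j\le(\mu_1+1)I,\qquad\na F_j(0)=0,\qquad\na F_j(\xi)\cdot\xi\ge\mu_0|\xi|^2-\mu_1|\xi|,\\
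|F_j-F|\le C(1+|\xi|^2)/j,\qquad|\na F_j-\na F|\le C(1+|\xi|)/j.
\end{gather*}
Let $y_j$ minimize $\int(F_j(\na v)-g_jv)$ over $W_0^{1,2}(\Om_j)$, and put $p_j=\na F_j(\na y_j)$. The Euler equation is smooth and uniformly elliptic, so $y_j\in C^\infty(\overline\Om_j)$ \cite[Chapter 15]{GT}. Testing it with $y_j$ gives $\|\na y_j\|_2+\|p_j\|_2\le C(1+\|g\|_2)$.

On $\pa\Om_j$, whose normal we also call $\nu$, write $\na y_j=s\nu$. There $\dv p_j=0$, so $\nu\cdot\pa_\nu p_j=-\dv_\tau p_j$, where $\dv_\tau$ is the tangential divergence. Therefore
\begin{equation}\label{Reilly}
\frac1{\mu_1+1}\int_{\Om_j}|\na p_j|^2\le\sum_k\int_{\Om_j}\pa_kp_j\cdot\na\pa_ky_j
=\int_{\Om_j}\na g_j\cdot\na y_j-\int_{\pa\Om_j}s\dv_\tau p_j.
\end{equation}
On $\pa\Om_j$ put $Z=sp_j-\int_0^s\na F_j(r\nu)\,dr$. The terms containing $\na_\tau s$ cancel in $\dv_\tau Z$, and
$$\dv_\tau Z=s\dv_\tau p_j-\int_0^sr\,{\rm tr}\big(\na^2F_j(r\nu)\na_\tau\nu\big)\,dr.$$
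We have $|Z|\le Cs^2$ and $\int_{\pa\Om_j}\dv_\tau Z=\int_{\pa\Om_j}(\dv_\tau\nu)Z\cdot\nu$. So the last term of \eqref{Reilly} is bounded in absolute value by $C\int_{\pa\Om_j}s^2\le C+C\int_{\pa\Om_j}|p_j|^2$. Also,
$$\int_{\pa\Om_j}|p_j|^2\le-2\int_{\Om_j}\dv(|p_j|^2\na\rho_j)\le C\|p_j\|_2\big(\|p_j\|_2+\|\na p_j\|_2\big).$$
Young's inequality now gives the required bound for $p_j$ on $\Om_j$.

Extend $y_j$ by zero. The function $y$ minimizes $J(v)=\int_\Om(F(\na v)-gv)$ over $W_0^{1,2}(\Om)$. Comparing $y_j$ with a fixed $v\in C_c^\infty(\Om)$ gives $\limsup J(y_j)\le J(v)$, so $J(y_j)\to J(y)$. By \eqref{Breg}, $\na F(\na y_j)\to p$ in $L^2$. Hence $p_j\to p$ in $L^2$, and the bound passes to the limit.
\end{proof}

We next recall the renormalization property of DiPerna and Lions. It follows by mollification from their commutator lemma \cite[Lemma II.1]{DL}, which requires no bound on $\dv b$.

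\begin{lemma}\label{DL}
On an open subset of $\R^n$, let $b\in W^{1,2}_{loc}$ be a vector field and let $z\in L^2_{loc}$. Suppose that $b\cdot\na z:=\dv(zb)-z\dv b$ belongs to $L^1_{loc}$. Then $b\cdot\na\psi(z)=\psi'(z)\,b\cdot\na z$ for every $\psi\in C^1(\R)$ with $\psi$ and $\psi'$ bounded.
\end{lemma}

For small $t$, the map $(x,t)\mapsto x-t\nu(x)$ is a bi-Lipschitz parametrization of a collar of $\pa\Om$, with Jacobian $1+O(t)$. For a function $v$ on $\Om$, set
$$v^\e(x,t)=v(x-\e t\nu(x)),\qquad(x,t)\in Q=\pa\Om\times(0,1).$$
We say that $v$ has the {\it strong trace} $v_0$ on $S\subseteq\pa\Om$ if $v^\e\to v_0(x)$ in measure on $S\times(0,1)$ as $\e\to0$. If $v\in W^{1,2}(\Om)$, then $v^\e$ converges in $L^2(Q)$ to the usual trace.

The following result prevents the gradient of a function vanishing on $\pa\Om$ from oscillating tangentially near $\pa\Om$. Renormalization is a known way of obtaining traces for transport equations; see \cite{ACM}.

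\begin{proposition}\label{trace}
Let $y\in W_0^{1,2}(\Om)$ and $b\in W^{1,2}(\Om;\R^n)$ satisfy $b\cdot\na y\in W^{1,1}(\Om)$. Then $(\na y)^\e\wedge\nu\to0$ in measure on $\{x\in\pa\Om\mid b\cdot\nu\ne0\}\times(0,1)$.
\end{proposition}

\begin{proof}
Extend $y$ by zero, and extend $b$ to $W^{1,2}(\R^n;\R^n)$. For fixed $i,k$, let
\begin{equation}\label{X}
X=\pa_i\rho\,e_k-\pa_k\rho\,e_i,\qquad z=X\cdot\na y.
\end{equation}
The field $X$ is Lipschitz, $\dv X=0$ and $X\cdot\na\rho=0$. Up to sign, $z^\e$ is the $(i,k)$ entry of $(\na y)^\e\wedge\nu$. In the sense of distributions on $\R^n$,
$$b\cdot\na z=\dv\big((b\cdot\na y)X\big)+\big((b\cdot\na)X-(X\cdot\na)b\big)\cdot\na y.$$
Indeed, this holds for smooth $y$, and both sides depend continuously on $y\in W^{1,2}(\R^n)$. The last term is in $L^1$. So is the first term on the right, because $b\cdot\na y$ is in $W^{1,1}(\Om)$ and vanishes outside $\Om$, while $X\cdot\nu=0$.

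Put $m=z^2/(1+z^2)$, which vanishes outside $\Om$. By Lemma \ref{DL}, $\dv(mb)\in L^1(\R^n)$. Test it with $\varphi\,(1-|\rho|/\e)^+$, where $\varphi$ is smooth. These test functions tend to zero boundedly a.e., so
$$\frac1\e\int_{\{0<\rho<\e\}}\varphi\,m\,b\cdot\na\rho\to0,\qquad\text{and hence}\qquad\int_Qm^\e\,\varphi\,b\cdot\nu\to0.$$
Since $0\le m^\e\le1$, the last limit holds by density for all $\varphi\in L^2(\pa\Om)$. Take $\varphi={\rm sgn}(b\cdot\nu)$.
\end{proof}

\section{Solvability of Problem $(\uL(K))$}

In this section $\ell=0$, so $F$ and $G$ are homogeneous of degree two. Put
$$f(\xi)=\tfrac12\min_{A\in K}\ip{A\xi,\xi}.$$
Since $f^*=G$, the function $F$ is the convex envelope of $f$.

\begin{theorem}\label{T1}
Let $a$ belong to the $H$-closure of $\sA(K)$, with state $y$ and flux $p$.

{\rm(i)} The control $a$ is optimal for Problem $(\uL^H(K))$ if and only if
\begin{equation}\label{MP}
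\ip{A^{-1}p,p}\le\ip{a^{-1}p,p}\qquad\text{a.e.\ in }\Om,\quad\forall A\in K.
\end{equation}
In that case $p=\na F(\na y)$ and $\ip{a\na y,\na y}=2F(\na y)=2G(p)$.

{\rm(ii)} Let $\Om$ be $C^{1,1}$ and let $a$ be optimal. Then $p\in W^{1,2}(\Om;\R^n)$, and there is a function $s\ge c>0$ on $\pa\Om$ such that
\begin{equation}\label{BMP}
(\na y)^\e\to-s\nu\ \text{ in }L^2(Q),\qquad p=-s\na F(\nu)\ \text{ a.e.\ on }\pa\Om.
\end{equation}
\end{theorem}

For two phases, necessity in (i) is due to \cite{LY}. Sufficiency is the usual Picone argument; see \cite{Mo} for non-smooth anisotropic energies. The new assertion is (ii).

\begin{proof}
(i) Let $\la_*$ be the infimum of $\int2F(\na v)$ over $v\in W_0^{1,2}(\Om)$ with $\|v\|_2=1$. By measurable selection, $\inf_{b\in\sA(K)}\la_b$ is the same infimum with $f$ in place of $F$. By the scalar relaxation theorem \cite[Theorem 9.1]{Da}, each $v\in W_0^{1,2}$ is an $L^2$ limit of functions $v_j\in W^{1,2}_0$ with $\int f(\na v_j)\to\int F(\na v)$. Thus $\la_*$ is the optimal value.

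By (H2), at almost every point we have $\ip{a^{-1}\eta,\eta}\le2G(\eta)$ for all $\eta$. By duality, $\ip{a\xi,\xi}\ge2F(\xi)$ for all $\xi$. If $\la_a=\la_*$, equality must hold a.e.\ at $\xi=\na y$. The gradients of the two sides then agree there, so $p=\na F(\na y)$. Consequently $2G(p)=2p\cdot\na y-2F(\na y)=p\cdot\na y$, which gives \eqref{MP}.

Conversely, \eqref{MP} says that $2G(p)\le p\cdot\na y$. For $v\in C_c^\infty(\Om)$, Fenchel's inequality gives
$$2F(\na v)\ge2\frac vy\,p\cdot\na v-2\frac{v^2}{y^2}G(p)\ge p\cdot\na\Big(\frac{v^2}y\Big).$$
Integrating, we obtain $\la_*\ge\la_a$.

(ii) Proposition \ref{reg} gives $p\in W^{1,2}$. Hence $p\cdot\na y=2G(p)\in W^{1,1}(\Om)$. Before applying Proposition \ref{trace} with $b=p$, we show that $p\cdot\nu\ne0$ a.e.

In a thin collar $\{0<\rho<\e_0\}$, let $h=\delta(e^{L\rho}-1)$. For $L$ large,
$$\dv\na F(\na h)=\delta Le^{L\rho}\big(2LF(\na\rho)+\dv\na F(\na\rho)\big)>0.$$
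Choose $\delta>0$ so that $h\le y$ on $\{\rho=\e_0\}$. Integrating over the collar and using the monotonicity of $\na F$, we get
$$0\le\int(\na F(\na h)-p)\cdot\na(h-y)^+=-\int\big(\dv\na F(\na h)+\la_ay\big)(h-y)^+.$$
So $y\ge h\ge c\rho$ in the collar. The averages $\xi_\e=\int_0^1(\na y)^\e dt$ therefore satisfy
\begin{equation}\label{Hopf}
-\xi_\e\cdot\nu=y(x-\e\nu)/\e\ge c.
\end{equation}
Since $|\na y|\le|p|/\mu_0$, they are bounded in $L^2(\pa\Om)$, and $|p|\ge c\mu_0$ a.e.\ on $\pa\Om$.

Let $\xi$ be a weak limit point of $\xi_\e$. For $X$ as in \eqref{X} and smooth $\varphi$,
$$\frac1\e\int_{\{0<\rho<\e\}}\varphi\,X\cdot\na y=-\frac1\e\int_{\{0<\rho<\e\}}y\,X\cdot\na\varphi\to0.$$
Hence $\xi\wedge\nu=0$. The inequality $p\cdot\na y\ge|p|^2/\mu_1$ passes to the limit and gives $p\cdot\xi>0$ a.e.\ on $\pa\Om$. Thus $p\cdot\nu\ne0$ a.e.

By Proposition \ref{trace}, the tangential part of $(\na y)^\e$ tends to zero in measure on $Q$. Since $p^\e\cdot(\na y)^\e=2G(p^\e)$, its normal component tends in measure to $-s:=2G(p)/(p\cdot\nu)$. The bound $|(\na y)^\e|\le|p^\e|/\mu_0$ upgrades this to convergence in $L^2(Q)$. Then \eqref{Hopf} gives $s\ge c$, and $p=\na F(\na y)$ gives the second part of \eqref{BMP}.
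\end{proof}

\begin{theorem}\label{T2}
Let $\Om$ be $C^{1,1}$. Then Problem $(\uL(K))$ has an optimal control if and only if $f$ is convex. If $f$ is not convex, then
\begin{equation}\label{Gamma}
\Gamma=\{x\in\pa\Om\mid f(\nu(x))>F(\nu(x))\}
\end{equation}
is non-empty and open in $\pa\Om$, and for every optimal control $a$ of Problem $(\uL^H(K))$ the characteristic function of $\{x\mid a(x)\in K\}$ has strong trace $0$ on $\Gamma$.
\end{theorem}

\begin{proof}
Let $a$ be a relaxed optimal control with state $y$. If $f=F$, select $b\in\sA(K)$ with $\ip{b\na y,\na y}=2f(\na y)$. Then $\la_b\le\la_a$, so $b$ is optimal.

Suppose that $f\ne F$. Every unit vector $e$ is the normal at a point where $x\cdot e$ is maximal over $\overline\Om$. So the open set $\Gamma$ is non-empty. At almost every point where $a\in K$, we have $2f(\na y)\le\ip{a\na y,\na y}=2F(\na y)$. On the other hand, \eqref{BMP} shows that
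$$(f-F)\big((\na y)^\e\big)\to s^2(f-F)(\nu)>0$$
in measure on $\Gamma\times(0,1)$. This proves the assertion on the trace. In particular $a\notin\sA(K)$.
\end{proof}

\begin{corollary}\label{finite}
Let $\Om$ be $C^{1,1}$ and let $K$ be finite. Then Problem $(\uL(K))$ has an optimal control if and only if some $A\in K$ satisfies $A\le A'$ for all $A'\in K$. In particular, Problem $(\uL[0,1])$ has none if $A_1-A_0$ is indefinite.
\end{corollary}

\begin{proof}
A least element is clearly optimal. Conversely, suppose that $f$ is convex, so that $f=F\in C^1$. Delete the non-minimal elements of $K$, which does not change $f$. The difference of any two remaining matrices is indefinite, so its kernel has codimension at least two. The complement $O$ of these finitely many kernels is connected and dense. If $A$ attains the minimum defining $f(\xi)$, then $A\xi=\na f(\xi)$. Hence the minimizing matrix is unique on $O$. It is therefore locally constant, and so constant, on $O$. This matrix is the least element of $K$.
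\end{proof}

The regularity of $\Om$ cannot be lowered to Lipschitz. The following example uses the radial eigenfunction on a Wulff shape, as in \cite{BFK}.

\begin{example}\label{Wulff}
For any $K$, let $r(x)=\sqrt{2G(x)}$ and
$$\Om=\{r<1\}=\bigcap_{A\in K}\{x\mid\ip{A^{-1}x,x}<1\}.$$
Select $a\in\sA(K)$ with $\ip{a(x)^{-1}x,x}=r(x)^2$. Then $a\na r=x/r$ a.e. Let $\varphi(|x|)$ be the principal Dirichlet eigenfunction of $-\Delta$ on the unit ball, with eigenvalue $\la$. For $y=\varphi(r)$ we have $p=\varphi'(r)x/r$. Since $x\cdot\na r=r$,
$$-\dv p=-\varphi''(r)-(n-1)\varphi'(r)/r=\la y.$$
As $y>0$, it is a multiple of the state of $a$. As $p$ is parallel to $x$, \eqref{MP} holds. So $a$ is an unrelaxed optimal control.
\end{example}

\section{Problem $(\uL[\alpha,\beta])$ and Its Relaxation}

From now on $K=\{A_0,A_1\}$, and
$$D=A_1^{-1}-A_0^{-1},\qquad B(t)=A_0^{-1}+tD,\qquad q(\eta)=\ip{D\eta,\eta}.$$
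By simultaneous diagonalization, $D$ has the same signature as $A_0-A_1$.

\subsection{The maximum principle}

\begin{theorem}\label{T3}
Let $\beta>0$ and $\alpha<1$, and let $a$ be optimal for Problem $(\uL^H[\alpha,\beta])$. Take $A(\chi_j)\in\sA[\alpha,\beta]$ with $A(\chi_j)\hcon a$ and $\chi_j\to\theta$ weakly$^*$. Put $w=Dp$.

{\rm(i)} There is $\Psi\in\R$ such that, a.e.\ in $\Om$,
\begin{equation}\label{mult}
\na y=B(\theta)p,\qquad\theta=1\text{ where }q(p)>\Psi,\qquad\theta=0\text{ where }q(p)<\Psi.
\end{equation}
If $\theta\equiv0$ or $\theta\equiv1$, one can take $\Psi=0$.

{\rm(ii)} Almost everywhere on $\{w\ne0\}$, $a$ is the simple laminate with normal $e=w/|w|$:
\begin{equation}\label{lam}
a=A(\theta)-\theta(1-\theta)\frac{(A_1-A_0)ee^{\rm T}(A_1-A_0)}{\ip{A(1-\theta)e,e}}.
\end{equation}

{\rm(iii)} If $\Om$ is $C^{1,1}$, then $\|p\|_{W^{1,2}(\Om)}\le C(\Om,\mu_0,\mu_1)$. On $\{x\in\pa\Om\mid w\wedge\nu\ne0\}$, the function $\theta$ has a strong trace $\theta_0$, which is the unique number with $B(\theta_0)p\wedge\nu=0$.
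\end{theorem}

Part (i) is essentially in \cite[\S4.4]{LY}. Part (ii) is an application of the compensated compactness method of Murat and Tartar. Part (iii) is the boundary principle.

\begin{proof}
(i) Letting $j\to\infty$ in \eqref{LY} with $b=A(\chi_j)$ gives $\int\ip{(B(\theta)-a^{-1})p,p}\le0$. By (H2), $B(\theta)-a^{-1}\ge0$. Hence $B(\theta)p=\na y$. By \eqref{LY} and the weak$^*$ density of characteristic functions, $\theta$ maximizes $\int\theta'q(p)$ among all $\theta':\Om\to[0,1]$ with mean in $[\alpha,\beta]$. If the mean of $\theta$ lies in $(0,1)$, the bathtub principle gives $\Psi$. If $\theta\equiv0$, then $\alpha=0<\beta$, which forces $q(p)\le0$. The case $\theta\equiv1$ is symmetric.

(ii) Let $y_j\in W_0^{1,2}(\Om)$ and $p_j=A(\chi_j)\na y_j$ satisfy $-\dv p_j=\la_ay$. Then
$$\int\ip{B(\chi_j)(p_j-p),p_j-p}=-\la_a\int yy_j+\int\ip{B(\chi_j)p,p}\to0.$$
Therefore $\na(y_j-y)-(\chi_j-\theta)w=B(\chi_j)(p_j-p)\to0$ in $L^2$. Taking the curl, we see that the fields
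\begin{equation}\label{bik}
b_{ik}=w_ie_k-w_ke_i
\end{equation}
belong to
$$V=\{r\in L^2(\Om;\R^n)\mid\dv((\chi_j-\theta)r)\to0\text{ in }W^{-1,2}(\Om)\}.$$
This is a closed subspace of $L^2$. By Rellich's theorem it is stable under multiplication by smooth functions, and hence by bounded measurable functions. If $r\in L^2$ satisfies $r\cdot w=0$ and vanishes on $\{w=0\}$, then $r=\sum_{i,k}|w|^{-2}w_ir_kb_{ik}$ on $\{w\ne0\}$. Truncation shows that $r\in V$.

Fix $\xi\in\R^n$, and denote the right side of \eqref{lam} by $\widehat a$. On $\{w\ne0\}$ define
$$\tau=-\frac{\ip{(A_1-A_0)\xi,e}}{\ip{A(1-\theta)e,e}},\qquad\xi_j=\xi+(\chi_j-\theta)\tau e,\qquad r=(A_1-A_0)\xi+\tau A(1-\theta)e.$$
Set $\widehat a$, $\tau e$, $\xi_j$ and $r$ equal to zero elsewhere. Then $r\cdot w=0$ and $A(\chi_j)\xi_j=\widehat a\xi+(\chi_j-\theta)r$. Both $r$ and $\tau b_{ik}/|w|$ belong to $V$. So $\dv(A(\chi_j)\xi_j)$ and ${\rm curl}\,\xi_j$ converge strongly in $W^{-1,2}$.

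For $v\in C_c^\infty(\Om)$, let $v_j\in W_0^{1,2}$ solve $\dv(A(\chi_j)\na v_j)=\dv(a\na v)$. Apply the div-curl lemma to both sides of $A(\chi_j)\xi_j\cdot\na v_j=\xi_j\cdot A(\chi_j)\na v_j$. This gives $\widehat a\xi\cdot\na v=a\xi\cdot\na v$ on $\{w\ne0\}$, and \eqref{lam} follows.

(iii) In \eqref{G} take $\ell(A_0)=0$ and $\ell(A_1)=\Psi$. By \eqref{sub} and \eqref{mult}, $p=\na F(\na y)$. Proposition \ref{reg} gives the bound. Since $b_{ik}\cdot w=0$,
$$b_{ik}\cdot\na y=b_{ik}\cdot A_0^{-1}p\in W^{1,1}(\Om).$$
Apply Proposition \ref{trace} to each $b_{ik}$. It shows that $A_0^{-1}p\wedge\nu+\theta^\e\,w\wedge\nu\to0$ in measure on $\{w\wedge\nu\ne0\}\times(0,1)$, which is the assertion.
\end{proof}

For an unrelaxed optimal control $A(\chi)$ we take $\chi_j=\chi$. A strong trace of $\chi$ has values in $\{0,1\}$. So at almost every point of $\pa\Om$,
\begin{equation}\label{tri}
Dp\wedge\nu=0,\quad\text{or}\quad A_0^{-1}p\wedge\nu=0,\quad\text{or}\quad\big(A_1^{-1}p\wedge\nu=0\text{ and }q(p)\ge\Psi\big).
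\end{equation}

\subsection{Non-existence near the unconstrained optimum}

Let $\la[\alpha,\beta]$ be the infimum in Problem ($\uL[\alpha,\beta]$).

\begin{theorem}\label{T4}
Let $\Om$ be $C^{1,1}$ and let $A_1-A_0$ be indefinite. There is $\delta>0$ such that Problem $(\uL[\alpha,\beta])$ has no optimal control whenever $\la[\alpha,\beta]<\la[0,1]+\delta$. In particular, there is a non-empty open interval $J\subset(0,1)$ such that it has none whenever $[\alpha,\beta]$ meets $J$.
\end{theorem}

The proof needs an algebraic lemma. In this subsection $f$ and $F$ are those of Section 3.

\begin{lemma}\label{alg}
Let $f(\nu)>F(\nu)$ and $\eta=\na F(\nu)$. Then none of $D\eta$, $A_0^{-1}\eta$, $A_1^{-1}\eta$ is a multiple of $\nu$.
\end{lemma}

\begin{proof}
We have $\nu\ne A_i^{-1}\eta$ for $i=0,1$, since otherwise $2f(\nu)\le\eta\cdot\nu=2F(\nu)$. By \eqref{sub}, it follows that $q(\eta)=0$, $D\eta\ne0$, and $\nu=B(t)\eta$ for some $t\in(0,1)$. Since $\eta\cdot D\eta=0<\eta\cdot\nu$, the vectors $D\eta$ and $\nu$ are linearly independent. Finally, $A_i^{-1}\eta=\nu+(i-t)D\eta$.
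\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Suppose that $a_j$ is optimal for Problem ($\uL[\alpha_j,\beta_j]$) and $\la_{a_j}\to\la[0,1]$. By Corollary \ref{finite}, $a_j$ is non-constant for large $j$, so Theorem \ref{T3} applies to it. Along a subsequence, $a_j\hcon a$, where $a$ is optimal for Problem ($\uL^H[0,1]$).

The fluxes $p_j$ are bounded in $W^{1,2}(\Om)$. Hence they converge to the flux $p$ of $a$ in $L^2(\pa\Om)$. By \eqref{tri},
$$|Dp\wedge\nu|\,|A_0^{-1}p\wedge\nu|\,|A_1^{-1}p\wedge\nu|=0\qquad\text{a.e.\ on }\pa\Om.$$
On the non-empty open set $\Gamma$ of \eqref{Gamma}, this contradicts \eqref{BMP} and Lemma \ref{alg}. So $\delta$ exists.

Now take $A(\chi_E)$ with eigenvalue less than $\la[0,1]+\delta$. The Rayleigh quotient of its state stays below this number when $E$ is changed on a set of sufficiently small measure. This gives $J$.
\end{proof}

For $[\alpha,\beta]=[0,1]$, the preceding results also identify the composite that appears. On $\Gamma$, every relaxed optimal control has the strong trace \eqref{lam}, with $e$ parallel to $D\na F(\nu)$ and with $\theta\in(0,1)$ given by $\nu=B(\theta)\na F(\nu)$. This laminate depends on the domain only through its normal.

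\section{Convex Domains}

On a convex domain we can treat all volume fractions.

\begin{theorem}\label{T5}
Let $\Om\subset\R^n$ be convex and $C^{1,1}$, and let $A_0\ne A_1$. Assume that $A_1-A_0$ is singular, or that $n=2$ and $A_1-A_0$ is indefinite. Then Problem $(\uL[\alpha,\beta])$ has no optimal control for any $0<\alpha\le\beta<1$. If, under the same assumptions, $A_1-A_0$ is indefinite, the conclusion holds whenever $\beta>0$ and $\alpha<1$.
\end{theorem}

In the plane, the hypothesis is just $\det(A_1-A_0)\le0$. It covers the phases of \cite[Section 5]{LY}. In every dimension it covers two different orientations of one uniaxial material, $A_i=\mu I+\tau v_iv_i^{\rm T}$ with $|v_i|=1$. Some hypothesis on the phases is necessary, since the isotropic problem is solvable on a ball \cite{ALT}.

The boundary principle alone does not suffice here, because one phase could stay away from $\pa\Om$. We exclude this by a conservation law inside that phase.

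\subsection{A reduction}

Suppose that $a=A(\chi)$, with $\chi=\chi_E$, is optimal. Take $\Psi$ from Theorem \ref{T3}, with $\Psi=0$ if $\chi$ is constant.

We claim that $\Psi\ne0$. Otherwise \eqref{mult} implies \eqref{MP}, so $a$ solves Problem ($\uL[0,1]$). By Corollary \ref{finite} the phases are ordered, and so the hypotheses give $0<|E|<|\Om|$. Label the phases so that $D\ge0$. Outside $E$ we have $q(p)\le0$, hence $Dp=0$. Thus $p=A_1\na y$ throughout $\Om$, and $y$ is analytic. Since $DA_1\na y$ vanishes on a set of positive measure, it vanishes identically. Then $y$ is constant in some direction, which is impossible for a non-zero element of $W_0^{1,2}(\Om)$.

Hence $\Psi\ne0$ and $0<|E|<|\Om|$. Exchanging the phases changes the signs of $D$ and $\Psi$, so we may assume that $\Psi>0$. A linear change of variables preserves eigenvalues, volume fractions and all the hypotheses. So we may also assume that $A_1=I$ and that $D$ is diagonal. Put
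$$U=\{\eta\in\R^n\mid q(\eta)\ge\Psi\},\qquad\text{so that}\qquad\pa U=\{q=\Psi\}.$$
Then, with $w=Dp$,
\begin{equation}\label{setup}
\na y=A_0^{-1}p+\chi w\text{ in }\Om,\qquad\na y=p\in U\text{ on }E,\qquad q(p)\le\Psi\text{ on }\Om\setminus E.
\end{equation}
The largest eigenvalue of $D$ is positive, because $|E|>0$. The smallest is non-positive, by hypothesis.

\subsection{Three lemmas}

\begin{lemma}\label{bdry}
Let $T=\{x\in\pa\Om\mid p\wedge\nu=0,\ p\in U\}$. At almost every point of $T$, $\nu$ is an eigenvector of $D$.
\end{lemma}

\begin{proof}
We first show that $y\le C\,{\rm dist}(\cdot,\pa\Om)$. Let $F$ be as in the proof of Theorem \ref{T3}(iii). Put $d={\rm diam}\,\Om$ and $L=\la_a\|y\|_\infty+1$. Fix $x_0\in\pa\Om$, and let $e=-\nu(x_0)$ and $t=(x-x_0)\cdot e$. By convexity, $0<t<d$ in $\Om$.

For $r\ge0$, the function $r\mapsto\na F(re)\cdot e$ is continuous and non-decreasing, vanishes at $0$, and is at least $\mu_0r$. Let $r(t)\le Ld/\mu_0$ be the first point at which it equals $L(d-t)$, and let $h(x)=\int_0^tr$. Then $h\ge0$ and $-\dv\na F(\na h)=L$. Hence
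$$0\le\int_\Om(p-\na F(\na h))\cdot\na(y-h)^+=\int_\Om(\la_ay-L)(y-h)^+.$$
So $y\le h\le C|x-x_0|$, as claimed.

Let $N$ be a component of the open set $\{e\in S^{n-1}\mid De\wedge e\ne0\}$, and let $\Gamma_N=\nu^{-1}(N)$. It suffices to prove that $T\cap\Gamma_N$ is null. The Gauss map is a continuous surjection between compact metric spaces, and its fibers are convex. Therefore $\Gamma_N$ is connected.

Since $\nu$ is Lipschitz, the function
$$g=\min\{|Dp\wedge\nu|,\,|A_0^{-1}p\wedge\nu|\}$$
belongs to $W^{1/2,2}(\pa\Om)$. By \eqref{tri}, $g=0$ a.e.\ outside $T$. On $T$ we have $g=|p|\,|D\nu\wedge\nu|\ge c|D\nu\wedge\nu|$, because $A_0^{-1}=I-D$. So, locally on $\Gamma_N$, $\chi_T=\min\{1,Cg\}$ belongs to $W^{1/2,2}$. A characteristic function of class $W^{1/2,2}_{loc}$ on a connected open set is constant \cite{Br}. Thus $T\cap\Gamma_N$ is either null or of full measure in $\Gamma_N$.

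On $T\cap\Gamma_N$ we have $w\wedge\nu\ne0$ and $B(1)p\wedge\nu=0$. By Theorem \ref{T3}(iii), $\chi$ has strong trace $1$ there, so $(\na y)^\e\to p$ in $L^2$ over this set. As $p$ is normal, the bound on $y$ gives $|p|\le C$. Hence $q(\nu)\ge\Psi/C^2$ a.e.\ on $T\cap\Gamma_N$.

Finally, choose $e\in N$ with a non-zero component in the lowest eigenspace of $D$. The curve $\exp(-tD)e/|\exp(-tD)e|$ contains no eigenvector, so it stays in $N$. As $t\to\infty$, the value of $q$ along it tends to the smallest eigenvalue of $D$, which is non-positive. So $q(\nu)<\Psi/C^2$ on a non-empty open part of $\Gamma_N$. Therefore $T\cap\Gamma_N$ is null.
\end{proof}

\begin{lemma}\label{field}
There are a unit vector $v$ and a bounded Lipschitz map $\Phi:\R^n\to\R^n$, which agrees on $U$ with a map $\phi$ that is smooth near $U$, with the following properties.

{\rm(a)} $\Phi(\eta)\cdot D\eta=0$ on $\pa U$.

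{\rm(b)} On $U$, $v\cdot\Phi>0$, and the symmetric part of $\na\phi$ equals $\sigma I$ for a scalar function $\sigma$ with $|\sigma|\le C\,v\cdot\Phi$.

{\rm(c)} $\Phi(\eta)\cdot\eta=0$ whenever $\eta\in U$ is an eigenvector of $D$.
\end{lemma}

\begin{proof}
If $D$ is singular, take $v\in\ker D$ and $\Phi\equiv v$. Property (c) holds because an eigenvector in $U$ has a positive eigenvalue.

Otherwise $n=2$, and we may take $D={\rm diag}(d_1,-d_2)$ with $d_1,d_2>0$. Identify $\R^2$ with $\mathbb C$ and let $v=e_2$. Define $r>0$ and $\omega\in(0,\pi/2)$ by $r\cos\omega=\sqrt{\Psi/d_1}$ and $r\sin\omega=\sqrt{\Psi/d_2}$. The map $\eta=r\cosh\zeta$ sends the strip $|{\rm Im}\,\zeta|\le\omega$ onto the convex set $U^+=U\cap\{\eta_1>0\}$. It sends the line ${\rm Im}\,\zeta=\omega$ onto $\pa U^+$. Put
$$\kappa=\frac\pi{2\omega}>1,\qquad g(\zeta)=\frac{\sinh\zeta}{\sinh\kappa\zeta}.$$
The function $g$ is even and holomorphic in $|{\rm Im}\,\zeta|<2\omega$, where $\cosh$ identifies only $\zeta$ and $-\zeta$. Hence $\phi(r\cosh\zeta)=ig(\zeta)$ defines a holomorphic function near $U^+$. Near $-U^+$ put $\phi(\eta)=\phi(-\eta)$. By the Cauchy--Riemann equations, the symmetric part of $\na\phi$ is $\sigma I$ with $\sigma={\rm Re}\,\phi'$. Also $v\cdot\phi={\rm Re}\,g$.

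For $\zeta=s+i\omega$ we have $\sinh\kappa\zeta=i\cosh\kappa s$, so $\phi=\sinh\zeta/\cosh\kappa s$. This is a real multiple of the tangent vector $d\eta/ds$, which proves (a). It also shows that ${\rm Re}\,g=\cosh s\sin\omega/\cosh\kappa s>0$ on the upper edge of the strip. By evenness, ${\rm Re}\,g>0$ on the lower edge too.

As ${\rm Re}\,\zeta\to+\infty$, uniformly in the strip,
$$g(\zeta)=e^{(1-\kappa)\zeta}(1+o(1)),\qquad g'(\zeta)/g(\zeta)\to1-\kappa.$$
Thus $g$ vanishes at both ends of the strip, and the harmonic function ${\rm Re}\,g$ is positive throughout it. Since $(\kappa-1)\omega=\pi/2-\omega<\pi/2$, for large $|\zeta|$ we have
$$|\phi'|=\frac{|g'|}{r|\sinh\zeta|}\le C|g|\le C\,{\rm Re}\,g.$$
On bounded parts of $U$, the bound $|\phi'|\le C\,{\rm Re}\,g$ follows by compactness. This proves (b).

The eigenvectors in $U^+$ are its real points. They correspond to real or purely imaginary $\zeta$, where $g$ is real. This proves (c).

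Finally, $\phi$ and $\phi'$ are bounded on $U$, which consists of two convex sets a positive distance apart. So $\phi|_U$ is Lipschitz and has a bounded Lipschitz extension $\Phi$.
\end{proof}

\begin{lemma}\label{cons}
The field $b=\Phi(p)\in W^{1,2}(\Om;\R^n)$ satisfies $b\cdot\na y\in W^{1,1}(\Om)$ and
\begin{equation}\label{law}
\dv(\chi b)=-\la_a\,y\,\chi\,\sigma(p)\qquad\text{in }\mathscr D'(\Om).
\end{equation}
\end{lemma}

\begin{proof}
Let $b_{ik}$ be as in \eqref{bik}. Taking the curl of the first identity in \eqref{setup} gives
\begin{equation}\label{curl}
\dv(\chi b_{ik})=\pa_i(A_0^{-1}p)_k-\pa_k(A_0^{-1}p)_i\in L^2(\Om).
\end{equation}
So $h=b_{ik}\cdot\na\chi$ is in $L^2$. Lemma \ref{DL}, with $\psi(t)=t^2$ on $[0,1]$, gives $h=2\chi h$. Hence $h=0$, that is,
\begin{equation}\label{tang}
\dv(\chi b_{ik})=\chi\dv b_{ik}.
\end{equation}
(For isotropic phases, compare \cite{CD15}.) Since $A_0^{-1}p+w=p$, identities \eqref{curl} and \eqref{tang} show that $\na p$ is symmetric a.e.\ on $E$.

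Because $|q(\eta)|\le C|D\eta|^2$, the number $c_0=\inf_U|D\eta|^2$ is positive. Define
$$\gamma_{ik}(\eta)=\frac{(D\eta)_i\,\Phi_k(\eta)}{\max\{|D\eta|^2,c_0\}},\qquad
R(\eta)=\Phi(\eta)-\frac{|D\eta|^2\Phi(\eta)-(\Phi(\eta)\cdot D\eta)D\eta}{\max\{|D\eta|^2,c_0\}}.$$
These functions are bounded and Lipschitz, and
$$b=\sum_{i,k}\gamma_{ik}(p)\,b_{ik}+R(p).$$
By (a), $R=0$ on $\pa U$, so $\widetilde R=\chi_UR$ is Lipschitz. By \eqref{setup}, $\chi R(p)=\widetilde R(p)\in W^{1,2}$. Sobolev functions have the same gradient a.e.\ on a set where they agree. Therefore $\na(\chi R(p))=\chi\na(R(p))$.

By \eqref{tang} and the product rule, $\dv(\chi\gamma_{ik}(p)b_{ik})=\chi\dv(\gamma_{ik}(p)b_{ik})$. Adding, we obtain $\dv(\chi b)=\chi\dv b$. Almost everywhere on $E$, the chain rule, the symmetry of $\na p$ and (b) give
$$\dv b={\rm tr}\big(\na\phi(p)\na p\big)=\sigma(p)\dv p=-\la_ay\,\sigma(p).$$
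This proves \eqref{law}. Since $b_{ik}\cdot w=0$, we also have $b\cdot\na y=b\cdot A_0^{-1}p+\widetilde R(p)\cdot w\in W^{1,1}(\Om)$.
\end{proof}

\subsection{Proof of Theorem \ref{T5}}

Let $b=\Phi(p)$ and $S=\{x\in\pa\Om\mid b\cdot\nu\ne0\}$. By Lemma \ref{bdry} and Lemma \ref{field}(c), $S\cap T$ is null. By Lemma \ref{cons} and Proposition \ref{trace}, $(\na y)^\e\wedge\nu\to0$ in measure on $S\times(0,1)$. Where $\chi^\e=1$, we have $(\na y)^\e=p^\e\in U$. Hence
$$\chi^\e\big(|p\wedge\nu|+{\rm dist}(p,U)\big)\to0\qquad\text{in measure on }S\times(0,1).$$
The factor in parentheses is positive outside $T$. So $\chi$ has strong trace $0$ on $S$, and consequently
$$\frac1\e\int_{\{0<\rho<\e\}}\chi\,|b\cdot\na\rho|\,dx\to0.$$
Fix $L>0$, test \eqref{law} with $e^{Lv\cdot x}\min\{1,\rho/\e\}$, and let $\e\to0$. We obtain
$$\int_Ee^{Lv\cdot x}\big(L\,v\cdot\Phi(p)-\la_ay\,\sigma(p)\big)\,dx=0.$$
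By Lemma \ref{field}(b), the integrand is positive a.e.\ on $E$ when $L>C\la_a\|y\|_\infty$. This contradicts $|E|>0$. \qed

\section{Concluding Remarks}

Without a volume constraint, Theorem \ref{T2} settles the existence question on $C^{1,1}$ domains. The answer depends only on the phases, not on the domain.

With a volume constraint, Theorem \ref{T5} shows that on a convex $C^{1,1}$ domain an optimal design using both phases can exist only if $A_1-A_0$ is invertible, and in the plane only if it is definite. The theorem does not cover non-convex domains, or invertible indefinite differences in dimension $n\ge3$. For indefinite $A_1-A_0$ in these two situations we have only Theorem \ref{T4}. Convexity enters only through Lemma \ref{bdry}, and the restriction on the dimension only through Lemma \ref{field}. We also leave open the constrained problem for strictly ordered phases that are not proportional.

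\end{document}
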